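\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{alg}[lemma]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\NE}{\operatorname{NE}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Approximating the set of Nash equilibria at the optimal rate\\ under arbitrary convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinstein, Hey and Rudloff~\cite{FHR} proposed an algorithm for computing a set that lies between the Nash equilibria and the $\epsilon$-approximate Nash equilibria of a game with jointly convex costs. Their method needs the constraint set to be a polytope or a product, and it comes without a complexity bound.

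In this paper, we obtain such a set for every compact convex shared constraint set, and we determine how many evaluations of the costs this requires. If the joint strategy has dimension $d$, the optimal number is of order $\epsilon^{-(d-1)/2}$ when every player controls at least two variables, and of order $\epsilon^{-(d-1)/2}\sqrt{\log(1/\epsilon)}$ when some player controls only one. The upper bounds are uniform in the shape of the constraint set and are attained by a deterministic algorithm using function values alone. The lower bounds hold for randomized algorithms with access to derivatives. We also characterize the constraint sets for which the output can always be written as the feasible part of a finite union of polytopes.
\end{abstract}

\section{Introduction}
A Nash equilibrium~\cite{Nash} of a non-cooperative game is a joint strategy from which no player gains by deviating alone. Convex games with a compact shared constraint set $\bbx$ always have an equilibrium~\cite{Rosen}, and they often have infinitely many. We are interested in approximating all of them at once, that is, in finding a set $X$ with
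\begin{equation}\label{eq:sandwich}
\NE(f,\bbx)\subseteq X\subseteq\epsilon\NE(f,\bbx).
\end{equation}

This problem was studied by Feinstein, Hey and Rudloff~\cite{FHR}, building on the description of equilibria through Pareto optimal points in~\cite{FR}. Their main theorem~\cite[Theorem~4.9 and Remark~4.13]{FHR} asserts~\eqref{eq:sandwich} for jointly convex costs when $\bbx$ is a polytope or a product of convex sets. Other convex constraints are not covered, and the work needed is not bounded. For box constraints, Kirst, Schwarze and Stein~\cite{KSS} approximate the set of equilibria by a terminating branch-and-bound method that allows nonconvex costs. Convergence rates are known in convex vector optimization~\cite{AUU}, but they concern the upper image, whereas~\eqref{eq:sandwich} asks for all minimizers in the strategy space. Finally, one could replace each cost by a uniform approximation. In dimension $d$, the amount of data this takes is of order $\epsilon^{-d/2}$, see~\cite{Bronshtein}.

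The aim of this paper is to remove the restriction on $\bbx$ and to find the exact order of complexity of~\eqref{eq:sandwich}. Let player $i$ control $n_i$ variables, let $d=\sum_i n_i$, and put
\begin{equation}\label{eq:Phi}
\Phi_n(\epsilon):=\begin{cases}\epsilon^{-(d-1)/2}, & n\ge2,\\ \epsilon^{-(d-1)/2}\sqrt{\log(1/\epsilon)}, & n=1.\end{cases}
\end{equation}
For every compact convex $\bbx$, our algorithm evaluates the cost of player $i$ at $O(\Phi_{n_i}(\epsilon))$ points and returns a set satisfying~\eqref{eq:sandwich} (Theorem~\ref{thm:main}). No algorithm can do with fewer, up to a factor depending on $d$ (Theorem~\ref{thm:lower}). In particular, the factor $\sqrt{\log(1/\epsilon)}$ for scalar strategies cannot be removed.

The output is the set of approximate equilibria of a game with polyhedral costs. If the sections of $\bbx$ vary continuously, it can be replaced by the intersection of $\bbx$ with a finite union of polytopes, which is the form used in~\cite{FHR}. This applies to both cases treated there, to all strictly convex bodies, and to all constraint sets for two scalar players. If the sections are discontinuous, then for some costs no closed set satisfies~\eqref{eq:sandwich} (Theorem~\ref{thm:poly}). Example~\ref{ex:triangle} shows that the error bound stated in~\cite[Theorem~4.9]{FHR} can fail for thin polytopes, so our result also corrects the polyhedral case.

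Our tools come from the approximation of convex bodies. The regions in Section~\ref{sec:regions} are a functional version of Macbeath regions, and Lemma~\ref{lem:stable} is the counterpart of their classical overlap property~\cite{ELR}. Hierarchies of such regions are due to Arya, da~Fonseca and Mount~\cite{AFM17}. Counting them through polarity and the Mahler volume is a technique of~\cite{AFM23,AM23}. The contribution here is to show how few regions are needed along the best responses of a player, to find them from function values without losing a logarithmic factor, and to identify the exceptional scalar case.

\section{Definitions}
There are $N\ge2$ players. Player $i$ chooses $x_i\in\R^{n_i}$ and has the cost $f_i:\R^d\to\R$. The joint strategy $x=(x_i,x_{-i})$ must belong to $\bbx\subseteq\R^d$. The sections of $\bbx$ are the sets $K_i(x_{-i}):=\{t\in\R^{n_i}\mid (t,x_{-i})\in\bbx\}$. We regard $K_i$ as a map on the set of those $x_{-i}$ for which the section is nonempty.

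\begin{definition}
A point $x\in\bbx$ is a \textbf{best response} of player $i$ if $x_i$ minimizes $f_i(\cdot,x_{-i})$ over $K_i(x_{-i})$. The set $\NE(f,\bbx)$ of \textbf{Nash equilibria} consists of the points that are best responses of all players. The set of \textbf{$\epsilon$-approximate Nash equilibria} is
\[
\epsilon\NE(f,\bbx):=\{x\in\bbx\mid f_i(x)\le f_i(t,x_{-i})+\epsilon\text{ for all $i$ and all }t\in K_i(x_{-i})\}.
\]
\end{definition}

The constraint set is known to the algorithm, which uses it through polyhedral approximations. The costs are accessed through exact evaluations, and these evaluations are what we count. The next notion records what they reveal.

\begin{definition}
Let a convex function $g$ have been evaluated on a finite set $Z$. A point $x$ is \textbf{$\delta$-resolved} for $g$ if it is a convex combination $x=\sum_{z\in Z}\mu_zz$ with $\sum_{z\in Z}\mu_zg(z)\le g(x)+\delta$.
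\end{definition}
If $f$ and $g-f$ are convex, then by Jensen's inequality a point that is $\delta$-resolved for $g$ is also $\delta$-resolved for $f$.

We write $C:=[-1,1]^d$ and $D:=4C$. The norm $\norm{\cdot}$ and $\dist$ are Euclidean, $e_1,\dots,e_d$ are the unit vectors, and $|\cdot|$ denotes the volume of a set. Boundaries and interiors are taken in $\R^d$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $d$.

We use two classical facts~\cite{Schneider}. First, a convex body $E\subseteq\R^d$ with centroid $q$ satisfies $-(E-q)\subseteq d(E-q)$, and hence $E-E\subseteq(d+1)(E-q)$. Second, by John's theorem, an origin-symmetric convex body $M$ and its polar $M^\circ$ satisfy $|M|\,|M^\circ|\gtrsim1$.

\section{Regions on which a convex function is nearly affine}\label{sec:regions}
In this section $g:\R^d\to\R$ is convex and $3$-Lipschitz on $D$, and $0<\eta\le1$. For $x\in3C$ define
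\[
\Delta_x(z):=g(x+z)+g(x-z)-2g(x),\qquad M(x)=M_\eta(x):=\{z\in C\mid\Delta_x(z)\le\eta\}.
\]
The set $M(x)$ is an origin-symmetric convex body containing the ball of radius $\eta/6$. Let $\norm{\cdot}_x$ be the norm with unit ball $M(x)$. Since $\Delta_x$ is convex and vanishes at $0$, for $b\ge1$ we have
\begin{equation}\label{eq:scale}
z\in bC\ \text{ and }\ \Delta_x(z)\le b\eta\quad\Longrightarrow\quad z\in bM(x).
\end{equation}
If $\ell$ is an affine minorant of $g$ with $\ell(x)=g(x)$, then for $0\le\theta\le1$
\begin{equation}\label{eq:affine}
0\le g-\ell\le\theta\eta\quad\text{on }x+\theta M(x).
\end{equation}
For $0<\sigma\le1/2$, we call a family of points $x^j\in2C$ \emph{$\sigma$-separated} if the sets $x^j+\sigma M(x^j)$ are pairwise disjoint.

\begin{lemma}\label{lem:stable}
Let $x\in2C$.
\begin{enumerate}
\item[(a)] If $x'\in x+\frac12M(x)$, then $\frac14M(x)\subseteq M(x')\subseteq3M(x)$.
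\item[(b)] If $x'\in2C$, $\sigma\le\frac12$, and $x+\sigma M(x)$ meets $x'+\sigma M(x')$, then $x'\in x+13\sigma M(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Subtracting an affine function does not change $M$, so assume $\ell=0$ in~\eqref{eq:affine}. For $z\in\frac12M(x)$ we have $x'\pm z\in x+M(x)$, so $\Delta_{x'}(z)\le2\eta$. The first inclusion follows from~\eqref{eq:scale}. For the second, let $z\in M(x')$ and $u=x'-x$. Since $x\pm\frac23z=\frac23(x'\pm z)+\frac13(x-2u)$,
\[
\Delta_x(\tfrac23z)\le\tfrac23\big(2g(x')+\eta\big)+\tfrac23g(x-2u)\le2\eta,
\]
and so $z\in3M(x)$.

(b) If $p$ is a common point, then $M(x')\subseteq4M(p)\subseteq12M(x)$ by (a). Now write $x'-x=(p-x)+(x'-p)$.
\end{proof}

A small region $M(x)$ comes with a large set of approximate subgradients, and few separated points can share one of these.

\begin{lemma}\label{lem:dual}
There are convex bodies $Q(x)$, $x\in2C$, with the following properties.
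\begin{enumerate}
\item[(a)] Each $h\in Q(x)$ satisfies $g(x')\ge g(x)+h^\top(x'-x)-\eta$ for all $x'\in D$. In particular $\norm h\le4$.
\item[(b)] $|M(x)|\,|Q(x)|\gtrsim\eta^d$.
\item[(c)] If $(x^j)$ is $\sigma$-separated, then each $h$ belongs to $O(\sigma^{-d})$ of the sets $Q(x^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be the closed convex set of all $h$ satisfying the inequality in (a). Taking $x'=x+h/\norm h$ shows that $\norm h\le4$ on $E$. Let $h_0$ be the slope of $\ell$ in~\eqref{eq:affine}, and put $S:=\{z\in D-x\mid(g-\ell)(x+z)\le\eta\}$. For $u\in\eta S^\circ$ and $z\in D-x$, scaling $z$ into $S$ gives $u^\top z\le\max\{\eta,(g-\ell)(x+z)\}$. Thus $h_0+\eta S^\circ\subseteq E$. By~\eqref{eq:scale} we have $S\cap(-S)\subseteq4M(x)$. Therefore
\[
E-E\supseteq\eta\conv\big(S^\circ\cup(-S^\circ)\big)=\eta\big(S\cap(-S)\big)^\circ\supseteq\tfrac\eta4M(x)^\circ.
\]
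With $q$ the centroid of $E$ and $c:=1/(8d+8)$, we obtain $q+2c\eta M(x)^\circ\subseteq E$. The set $Q(x):=q+c\eta M(x)^\circ$ satisfies (a) and (b).

For (c), let $h\in Q(x)$ and $\tilde g(p):=g(p)-h^\top p$. Since $h+c\eta M(x)^\circ\subseteq E$,
\[
\tilde g(p)\ge\tilde g(x)+c\eta\norm{p-x}_x-\eta\qquad\text{for all }p\in D.
\]
Suppose that also $h\in Q(x')$. Then $\tilde g(x')\le\tilde g(x)+\eta$, so $\norm{x'-x}_x\le2/c$. Moreover, for $z\in M(x')$,
\[
2\tilde g(x)+2c\eta\norm z_x-2\eta\le\tilde g(x'+z)+\tilde g(x'-z)\le2\tilde g(x)+3\eta.
\]
Hence $M(x')\subseteq(3/c)M(x)$, and the same holds with $x$ and $x'$ exchanged. So $x'+\sigma M(x')$ lies in $x+(5/c)M(x)$ and contains a translate of $(\sigma c/3)M(x)$. Comparing volumes proves (c).
\end{proof}

Put $\sigma_0:=1/(416d)$. If $x^1,\dots,x^J$ are $\sigma_0$-separated, Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality give
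\begin{equation}\label{eq:count}
J\eta^{d/2}\lesssim\sum_j\sqrt{|M(x^j)|\,|Q(x^j)|}\lesssim\Big|\bigcup_j\big(x^j+\tfrac12M(x^j)\big)\Big|^{1/2}\,\Big|\bigcup_jQ(x^j)\Big|^{1/2}.
\end{equation}

We now turn to computing the regions. A \emph{cross-polytope} is a set $P=\conv\{\pm z^1,\dots,\pm z^d\}$, where $z^1,\dots,z^d$ is a basis. We call $P$ a \emph{frame} at $x$ if $P\subseteq M(x)\subseteq4dP$ and $g$ has been evaluated at the vertices of $x+P$. By~\eqref{eq:affine}, all points of $x+P$ are then $\eta$-resolved. The next proof uses the determinant doubling argument familiar from barycentric spanners~\cite{AK}.

\begin{lemma}\label{lem:frame}
Given a cross-polytope $P_0\subseteq M(x)$, a frame at $x$ can be computed with $O(1+\log(|M(x)|/|P_0|))$ evaluations of $g$.
\end{lemma}
\begin{proof}
Work in the coordinates of the current basis, so that the current cross-polytope $P$ is the unit ball of $\norm{\cdot}_1$. Test all $z\in\frac1d\mathbb Z^d$ with $\norm z_\infty=2$ for membership in $M(x)$. This takes $O(1)$ evaluations. If some $z$ passes, exchange it for a basis vector in which its coordinate is $\pm2$, and repeat. Each exchange doubles $|P|$, which bounds the number of rounds.

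Suppose no $z$ passes. If $M(x)$ contained a point $u$ with $\norm u_\infty=4$, rounding $u/2$ would give a tested point $z\in\frac12u+\frac12P\subseteq M(x)$. Hence $M(x)\subseteq\{u\mid\norm u_\infty<4\}\subseteq4dP$.
\end{proof}

Let $P'$ be a frame at $x'\in2C$ for the tolerance $8\eta$, and let $x\in x'+\frac18P'$. Then Lemma~\ref{lem:stable}(a) and~\eqref{eq:scale} show that
\begin{equation}\label{eq:warm}
P_0\subseteq M_\eta(x)\subseteq384d\,P_0\qquad\text{for }P_0:=\tfrac1{32}P'.
\end{equation}
So a frame at $x$ for the tolerance $\eta$ costs only $O(1)$ evaluations. We will therefore work through the tolerances $\eta_k:=8^{-k}$ in turn.

\begin{alg}\label{alg:cover}
Let $C\supseteq T_0\supseteq T_1\supseteq\cdots$ be finite unions of polytopes, where $T_k$ may depend on the earlier stages. Stage $k$ starts with an empty family. While the sets $x^j+\frac18P^j$ of this stage do not cover $T_k$, choose an uncovered point of $T_k$, compute a frame there for the tolerance $\eta_k$, and add the point and its frame to the family.
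\end{alg}

At stage $0$ we start Lemma~\ref{lem:frame} from the basis $e_1/6,\dots,e_d/6$. At later stages we use~\eqref{eq:warm}, which applies because $T_k\subseteq T_{k-1}$. Thus each chosen point costs $O(1)$ evaluations. Since $13\sigma_0M(x^j)\subseteq\frac18P^j$, Lemma~\ref{lem:stable}(b) shows that the points of one stage are $\sigma_0$-separated. In particular each stage terminates, and after stage $k$ all points of $T_k$ are $\eta_k$-resolved.

\section{Convex games}\label{sec:convex}
We keep the basic assumption of~\cite{FHR} and impose no further structure on $\bbx$.

\begin{assumption}\label{ass:convex}
\begin{enumerate}
\item The set $\bbx\subseteq\R^d$ is nonempty, compact and convex.
\item The costs $f_1,\dots,f_N:\R^d\to\R$ are convex.
\end{enumerate}
\end{assumption}

Choose $R>0$ with $\bbx\subseteq RC$, and a common Lipschitz constant $L>0$ of the costs on $4RC$. Such a constant exists by convexity. Passing to the costs $f_i(Rx)/(LR)$ and the accuracy $\epsilon/(LR)$, we assume $L=R=1$ in all constructions and proofs.

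It will be enough to resolve the cost of each player at that player's best responses. These are of three kinds.
\begin{itemize}
\item[i)] Best responses on $\partial\bbx$ may depend discontinuously on $x_{-i}$. We do not try to locate them. Instead we treat the whole boundary in Section~\ref{sec:boundary}.
\item[ii)] Best responses in the interior of $\bbx$ are unconstrained minimizers, and they may fill a set of dimension $d$. For $n_i\ge2$ we can nevertheless afford to cover them by frames, as shown in Section~\ref{sec:vector}.
\item[iii)] For $n_i=1$ the same argument loses a full logarithm. In Section~\ref{sec:scalar} we therefore only bracket each interval of minimizers from both sides.
\end{itemize}
Until Section~\ref{sec:main} we fix a player $i$ and write $f=f_i$, $n=n_i$, $m=d-n$ and $x=(t,y)=(x_i,x_{-i})$. The first $n$ coordinates are those of player $i$.

\subsection{Resolving the boundary}\label{sec:boundary}

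\begin{lemma}\label{lem:boundary}
Let $\Pi\subseteq C$ be a nonempty polytope. For $g=f+\dist(\cdot,\Pi)$ and $T_k=\partial\Pi$, stage $k$ of Algorithm~\ref{alg:cover} uses $O(\eta_k^{-(d-1)/2})$ evaluations.
\end{lemma}
\begin{proof}
Write $\eta=\eta_k$ and $\Pi_\eta:=\{p\mid\dist(p,\Pi)\le\eta\}$. Let $x\in\partial\Pi$, let $\nu$ be an outer unit normal of $\Pi$ at $x$, and let $z\in M(x)$. Since $f$ is convex, $\Delta_x(z)\le\eta$ implies $x\pm z\in\Pi_\eta$, and hence $|\nu^\top z|\le\eta$. Some $e\in\{\pm e_1,\dots,\pm e_d\}$ has $\nu^\top e\ge1/\sqrt d$. For this $e$, the point $x+z$ belongs to
\[
\{p\in\Pi_\eta\mid p+3\sqrt d\,\eta e\notin\Pi_\eta\}.
\]
As $\Pi_\eta\subseteq2C$ is convex, this set meets each line parallel to $e$ in length at most $3\sqrt d\,\eta$, and so has volume $O(\eta)$. The first union in~\eqref{eq:count} therefore has volume $O(\eta)$. The second has volume $O(1)$ by Lemma~\ref{lem:dual}(a).
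\end{proof}

\subsection{Resolving the unconstrained best responses}\label{sec:vector}
In this subsection and the next, put
\[
g(t,y):=f(t,y)+2\dist(t,[-1,1]^n),\qquad v(y):=\min_{t\in[-1,1]^n}f(t,y),\qquad G(t,y):=g(t,y)-v(y).
\]
The function $v$ is convex. On $D$, the function $g$ is $3$-Lipschitz and $G(t,y)\ge\dist(t,[-1,1]^n)$. We want to resolve the set
\[
B:=\{x\in C\mid G(x)=0\},
\]
which has a point over every $y\in Y:=[-1,1]^m$.

\begin{lemma}\label{lem:gap}
Let $x\in2C$.
\begin{enumerate}
\item[(a)] If $0\le\theta\le1$ and $x'\in x+\theta M(x)$, then $|G(x')-G(x)|\le\theta(G(x)+2\eta)$.
\item[(b)] If $G(x)\le20\eta$ and $h\in Q(x)$, then $|h_\alpha|\le23\eta\norm{e_\alpha}_x$ for $\alpha=1,\dots,n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in M(x)$ and let $\ell$ be as in~\eqref{eq:affine}. The function $H:=\ell-v$ is concave, $H(x)=G(x)$, and $H(x\pm z)\ge-\eta$ because $G\ge0$. Hence $H(x\pm\theta z)\ge G(x)-\theta(G(x)+\eta)$. By concavity again,
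\[
H(x+\theta z)\le2G(x)-H(x-\theta z)\le G(x)+\theta(G(x)+\eta).
\]
Adding~\eqref{eq:affine} proves (a). For (b), take $z=\pm e_\alpha/\norm{e_\alpha}_x$. Then $g(x+z)-g(x)=G(x+z)-G(x)\le22\eta$, so $h^\top z\le23\eta$ by Lemma~\ref{lem:dual}(a).
\end{proof}

We run Algorithm~\ref{alg:cover} for $g$ with $T_0:=C$. After stage $k$, let $\bar g_k$ be the largest convex function that agrees with $g$ at the points evaluated so far, with value $+\infty$ outside their convex hull. Put
\begin{equation}\label{eq:targets}
u_k(y):=\min_t\bar g_k(t,y),\qquad T_{k+1}:=\{(t,y)\in T_k\mid\bar g_k(t,y)\le u_k(y)+\eta_k\}.
\end{equation}

\begin{lemma}\label{lem:vector}
Each $T_k$ is a finite union of polytopes containing $B$. If $n\ge2$, stage $k$ uses $O(\eta_k^{-(d-1)/2})$ evaluations.
\end{lemma}
\begin{proof}
Suppose the first claim holds for $k$. Then $\bar g_k\ge g$ everywhere and $\bar g_k\le g+\eta_k$ on $B$. It follows that $v\le u_k\le v+\eta_k$ on $Y$. Consequently $B\subseteq T_{k+1}$, and $G\le2\eta_k=16\eta_{k+1}$ on $T_{k+1}$. The function $\bar g_k$ is polyhedral, and on $Y$ the function $u_k$ is a maximum of finitely many affine functions. So $T_{k+1}$ is a finite union of polytopes.

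Stage $0$ has $O(1)$ points. Let $k\ge1$ and $\eta=\eta_k$. The number $\max_{\alpha\le n}\norm{e_\alpha}_x$ lies in $[1,6/\eta]$. For a power of two $\lambda$ in this range, consider the $J_\lambda$ points $x$ of stage $k$ at which this number lies in $[\lambda,2\lambda)$. By Lemma~\ref{lem:gap}(b), the union of their sets $Q(x)$ has volume $O((\eta\lambda)^n)$.

Let $x$ be one of these points and $x'\in x+\frac12M(x)$. By Lemmas~\ref{lem:gap}(a) and~\ref{lem:stable}(a), we have $G(x')\le31\eta$ and $\norm{e_\alpha}_{x'}\ge\lambda/3$ for some $\alpha\le n$. On the line $x'+\R e_\alpha$, the points of $D$ with $G\le31\eta$ form a segment. If both points $x'\pm se_\alpha$ lie in it, then $\Delta_{x'}(se_\alpha)\le62\eta$, and~\eqref{eq:scale} gives $s\le186/\lambda$. Thus $x'$ is within $186/\lambda$ of an endpoint of the segment. By Fubini's theorem, the union of the sets $x+\frac12M(x)$ has volume $O(1/\lambda)$. Now~\eqref{eq:count} yields
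\[
J_\lambda\lesssim\eta^{-d/2}\lambda^{-1/2}(\eta\lambda)^{n/2}=\eta^{-(d-1)/2}(\eta\lambda)^{(n-1)/2}.
\]
For $n\ge2$ the sum over the powers of two $\lambda\le6/\eta$ is geometric, and the claim follows.
\end{proof}

\subsection{Players with scalar strategies}\label{sec:scalar}
Now let $n=1$, so $m=d-1$. Write $\pr(t,y):=y$ and
\[
w(x):=1/\norm{e_1}_x\le1,\qquad V(x):=|\pr M(x)|,
\]
where the volume is $m$-dimensional. Among parallel chords of a symmetric convex body the central one is longest, so
\begin{equation}\label{eq:chord}
|M(x)|\le2w(x)V(x).
\end{equation}
A point $(t,y)\in D$ with $G(t,y)>0$ is called \emph{upper} if $t$ exceeds all minimizers of $g(\cdot,y)$, and \emph{lower} otherwise. The upper points and the lower points form disjoint relatively open subsets of $D$. Hence the type is constant along any segment on which $G>0$. On the upper points over a given $y$, the function $G$ is strictly increasing in $t$.

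The first of the following two lemmas is where the logarithm enters. The second says that $M(x)$ shrinks by at most a constant factor when $x$ moves towards the minimizers.

\begin{lemma}\label{lem:log}
If $(x^j)$ is $\sigma$-separated and $G(x^j)\le20\eta$ for all $j$, then
\[
\sum_j\frac1{V(x^j)}\lesssim\sigma^{-d}\eta^{-m}\log(2/\eta).
\]
\end{lemma}
\begin{proof}
On $Q(x^j)$ we have $|h_1|+\eta\le24\eta/w(x^j)$ by Lemma~\ref{lem:gap}(b). By Lemma~\ref{lem:dual}(b) and~\eqref{eq:chord},
\[
\int_{Q(x^j)}\frac{dh}{|h_1|+\eta}\gtrsim\frac{w(x^j)}\eta\cdot\frac{\eta^d}{|M(x^j)|}\ge\frac{\eta^m}{2V(x^j)}.
\]
Sum over $j$ and use Lemma~\ref{lem:dual}(c). The integral over the ball $\norm h\le4$ is $O(\log(2/\eta))$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $x,x'\in3C$ be upper points over the same $y$ with $\eta/2\le G(x)\le G(x')\le20\eta$. Then $M(x')\subseteq\kappa M(x)$ and $x'-x\in\kappa M(x)$, where $\kappa:=1640$.
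\end{lemma}
\begin{proof}
Let $x^0$ be a point over $y$ with $G(x^0)=0$, and write $x=\theta x'+(1-\theta)x^0$. By convexity $1/40\le\theta\le1$. For $z\in M(x')$ we have $x\pm\theta z=\theta(x'\pm z)+(1-\theta)x^0$, so
\[
\Delta_x(\theta z)\le\theta(2G(x')+\eta)-2G(x)\le41\eta.
\]
Furthermore, both points $x\pm\theta(x'-x)$ lie between $x^0$ and $x'$, so $\Delta_x(\theta(x'-x))\le40\eta$. Apply~\eqref{eq:scale}.
\end{proof}

\begin{definition}
Let $\eta\le1/8$. An \textbf{upper $\eta$-front} is a finite family of upper points $x^j=(t^j,y^j)$ with $y^j\in Y$ and $\eta\le G(x^j)\le2\eta$, together with frames $P^j$ for the tolerance $\eta$, such that the sets $y^j+\frac18\pr P^j$ cover $Y$. Lower fronts are defined in the same way.
\end{definition}

Given an upper $\eta$-front, over each $y\in Y$ there is a point $x^+$ in some $x^j+\frac18P^j$. It is $\eta$-resolved. By Lemma~\ref{lem:gap}(a) it is upper and satisfies $\eta/2\le G(x^+)\le5\eta/2$. In particular it lies in $2C$, as do the points $x^j$. A lower front gives a corresponding point $x^-$. Every point of $B$ over $y$ lies between $x^-$ and $x^+$. Therefore
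\begin{equation}\label{eq:fronts}
\text{once both $\eta$-fronts are computed, every point of $B$ is $4\eta$-resolved.}
\end{equation}

Fronts for $\eta=1/8$ cost $O(1)$ evaluations. Indeed, $g$ is $3$-Lipschitz and $G(\pm2,y)\ge1$, so a fixed fine grid in $[-2,2]$ locates suitable upper and lower points over any $y\in Y$. Each $M(x)$ contains the ball of radius $1/48$, so frames cost $O(1)$ evaluations and $O(1)$ values of $y$ suffice.

Assume now that both $8\eta$-fronts are available. We construct an upper $\eta$-front, and a lower one is obtained by the reflection $t\mapsto-t$. From here on $M$, $w$ and $V$ refer to the tolerance $\eta$.

Fix $y\in Y$. The old fronts provide an upper point $x^+=(t^+,y)$ and a lower point $x^-=(t^-,y)$ with $4\eta\le G(x^\pm)\le20\eta$. By~\eqref{eq:warm} they also provide a cross-polytope $P^+$ with $P^+\subseteq M(x^+)\subseteq384dP^+$. Let $a$ be the largest number with $4ae_1\in P^+$, and write $x(s):=x^+-se_1$. By Lemma~\ref{lem:gap}(a), $G(x(s))\ge5\eta/2$ for $0\le s\le a$. Moreover,
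\begin{equation}\label{eq:width}
w(x(s))\lesssim s\qquad\text{whenever }s\ge a\text{ and }x(s)\in2C.
\end{equation}
Indeed, either $w(x(s))<2s$, or Lemma~\ref{lem:stable}(a) gives $w(x(s))\le4w(x^+)\lesssim a$.

For $r=0,1,\dots$ put $\gamma_r:=(1+2^{-r})\eta$, and let $\xi_r=x(s_r)$ be the upper point over $y$ with $G(\xi_r)=\gamma_r$. Then $a<s_0<s_1<\dots\le4$. We measure the difficulty of reaching $\xi_r$ by
\[
\Theta_r:=1+\log_2\frac{s_r}a+\frac{V(\xi_r)}{V(x^+)}\ \ge1.
\]
The points $\xi_r$ and the numbers $\Theta_r$ are used only in the analysis.

\begin{lemma}\label{lem:search}
For $r\ge1$, an upper point $x$ over $y$ with $\gamma_{r+1}\le G(x)\le\gamma_r$ and a frame at $x$ can be computed with $O(2^r+\log\Theta_{r+1})$ evaluations.
\end{lemma}
\begin{proof}
Put $\delta:=2^{-r-3}\eta$, so that $\gamma_r-\gamma_{r+1}=4\delta$. By convexity, $G(\cdot,y)\le\delta$ on a subinterval of $[t^-,t^+]$ of relative length $\delta/(20\eta)$. Evaluating $g(\cdot,y)$ at $160\cdot2^r+1$ equally spaced points of $[t^-,t^+]$ therefore gives a best point $t^0$ whose value $\hat v$ lies in $[v(y),v(y)+\delta]$.

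Let $x(s^*)$ be the upper point with $g(x(s^*))=\hat v+\gamma_r-\delta$. Then $\gamma_r-\delta\le G(x(s^*))\le\gamma_r$, so $s_r\le s^*\le s_{r+1}$. For $s>0$ we have $s<s^*$ if and only if $t^+-s>t^0$ and $g(x(s))>\hat v+\gamma_r-\delta$. Thus one evaluation compares $s$ with $s^*$. We test $s=2^ja$ for $j=1,2,4,\dots$ and then bisect on the integer $j$. This locates $s^*$ within a factor of two using $O(1+\log\Theta_{r+1})$ evaluations. After $r+8$ ordinary bisection steps we have $s$ with $s^*\le s\le(1+2^{-r-8})s^*$.

By convexity, for $s'\in[s^*,s]$,
\[
G(x(s'))\ge G(x(s^*))-\frac{s'-s^*}{s^*}\,G(x^+)\ge\gamma_r-2\delta>\gamma_{r+1}.
\]
Hence $x:=x(s)$ is upper and $\gamma_{r+1}\le G(x)\le\gamma_r$.

To find a frame, take $se_1$ together with those $m$ basis vectors of $P^+$ whose projections have the largest absolute determinant, and divide all of them by $\kappa$. By Lemma~\ref{lem:mono} they span a cross-polytope $P_0\subseteq M(x)$, and $|P_0|\gtrsim s\,|\pr P^+|\gtrsim sV(x^+)$. On the other hand, $|M(x)|\lesssim sV(x)\lesssim sV(\xi_{r+1})$ by~\eqref{eq:chord},~\eqref{eq:width} and Lemma~\ref{lem:mono}. So $|M(x)|/|P_0|\lesssim\Theta_{r+1}$, and Lemma~\ref{lem:frame} completes the proof.
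\end{proof}

The search may be expensive for some $y$. We give it a budget, and when the budget is exceeded we aim at a slightly lower level with a larger budget. The failure will show that such $y$ are rare.

\begin{alg}\label{alg:front}
Start with an empty family. While the sets $y^j+\frac18\pr P^j$ do not cover $Y$, choose an uncovered $y\in Y$. For $r=1,2,\dots$ run the search of Lemma~\ref{lem:search}, aborting it if it needs more than $4^r$ evaluations. Add the point and the frame from the first completed run to the family. The corresponding $r$ is called the \emph{rank} of the point.
\end{alg}

\begin{lemma}\label{lem:scalar}
Algorithm~\ref{alg:front} computes an upper $\eta$-front with $O(\Phi_1(\eta))$ evaluations.
\end{lemma}
\begin{proof}
For fixed $y$ the sequence $\Theta_r$ is bounded, so some run is completed. Each $\pr P^j$ contains a ball of radius $\eta/(24d)$, so the algorithm terminates, and its output is an upper $\eta$-front.

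A point of rank $r$ costs at most $2\cdot4^r$ evaluations. If $r\ge3$, then run $r-2$ was aborted, so $4^{r-2}\lesssim2^{r-2}+\log\Theta_{r-1}$. As $\Theta_{r-1}\ge1$ in all cases, every point of rank $r\ge1$ satisfies
\begin{equation}\label{eq:rank}
\sqrt{\Theta_{r-1}}\gtrsim2^{2^r}.
\end{equation}
Fix $r$, and let $x^1,\dots,x^{J_r}$ be the points of rank $r$ in the order of their creation. Write $\xi^j$ and $\Theta^j$ for the corresponding $\xi_{r-1}$ and $\Theta_{r-1}$, and put $V_j:=V(\xi^j)$ and $\sigma:=2^{-r}\sigma_0/\kappa$.

We first show that
\begin{equation}\label{eq:disjoint}
\text{the sets }y^j+\sigma\pr M(\xi^j)\text{ are pairwise disjoint.}
\end{equation}
Suppose that the sets with indices $j<l$ meet. By Lemma~\ref{lem:mono}, $M(\xi^j)\subseteq\kappa M(x^j)$. So there are points $p\in x^j+\kappa\sigma M(x^j)$ and $p'\in\xi^l+\sigma M(\xi^l)$ with $\pr p=\pr p'$. By Lemma~\ref{lem:gap}(a), on each of these two regions $G$ differs from its value at the center by at most $4\kappa\sigma\eta\le2^{-r-1}\eta$. Thus $p$ and $p'$ are upper, and
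\[
\eta/2\le G(p)\le\gamma_r+2^{-r-1}\eta=\gamma_{r-1}-2^{-r-1}\eta\le G(p')\le3\eta.
\]
Lemmas~\ref{lem:stable}(a) and~\ref{lem:mono} now give
\[
M(\xi^l)\subseteq4M(p')\subseteq4\kappa M(p)\subseteq12\kappa M(x^j).
\]
Hence $y^l-y^j\in13\kappa\sigma\pr M(x^j)\subseteq\frac18\pr P^j$. This is impossible because $y^l$ was uncovered when it was chosen. So~\eqref{eq:disjoint} holds. All the sets in~\eqref{eq:disjoint} lie in $2Y$, and therefore
\begin{equation}\label{eq:primal}
\sum_jV_j\lesssim2^{rd}.
\end{equation}

Next we show that
\begin{equation}\label{eq:dualsum}
\sum_j\frac{\Theta^j}{V_j}\lesssim2^{rd}\eta^{-m}\log(1/\eta).
\end{equation}
Over each $y^j$ consider the points $x(s)$ with $s=2^{-b}s_{r-1}\ge a$ and $b\in\{0,1,\dots\}$, where $x(\cdot)$, $s_{r-1}$ and $a$ are those belonging to $y^j$. There are at least $\frac12(1+\log_2(s_{r-1}/a))$ of them. By Lemma~\ref{lem:mono}, each has $M(x(s))\subseteq\kappa M(\xi^j)$, and hence $V(x(s))\lesssim V_j$.

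By~\eqref{eq:disjoint}, two such points over different $y^j$ are $(\sigma/\kappa)$-separated. For two points $x(s)$ and $x(s')$ over the same $y^j$ with $s'\le s/2$, inequality~\eqref{eq:width} gives $\norm{x(s')-x(s)}_{x(s)}\gtrsim1$. By Lemma~\ref{lem:stable}(b), the whole family is therefore $\sigma'$-separated for some $\sigma'\gtrsim2^{-r}$. Lemma~\ref{lem:log} applied to this family bounds the contribution of the terms $1+\log_2(s_{r-1}/a)$ to~\eqref{eq:dualsum}.

The last term of $\Theta^j$ contributes $1/V(x^+)$, where $x^+$ is the starting point over $y^j$. These starting points also satisfy $M(x^+)\subseteq\kappa M(\xi^j)$, so they are $(\sigma/\kappa)$-separated. A second application of Lemma~\ref{lem:log} proves~\eqref{eq:dualsum}.

Combining~\eqref{eq:rank},~\eqref{eq:primal} and~\eqref{eq:dualsum} with the Cauchy--Schwarz inequality, we find
\[
J_r\,2^{2^r}\lesssim\sum_j\sqrt{\Theta^j}\le\Big(\sum_jV_j\Big)^{1/2}\Big(\sum_j\frac{\Theta^j}{V_j}\Big)^{1/2}\lesssim2^{rd}\,\Phi_1(\eta).
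\]
The total number of evaluations is at most $\sum_r2\cdot4^rJ_r\lesssim\Phi_1(\eta)\sum_r2^{r(d+2)-2^r}\lesssim\Phi_1(\eta)$.
\end{proof}

\subsection{Algorithm and main result}\label{sec:main}
We now put the pieces together. The algorithm is stated in the normalization $L=R=1$.

\begin{alg}\label{alg:main}\leavevmode
\begin{description}
\item[Input:] a game satisfying Assumption~\ref{ass:convex} and an accuracy $0<\epsilon\le1/2$.
\item[Initialization:] Let $k^*$ be minimal with $\eta:=\eta_{k^*}\le\epsilon/16$. Take a polytope $\Pi\subseteq\bbx$ such that every point of $\bbx$ is within $\eta$ of $\Pi$ in the norm $\norm{\cdot}_1$.
\item[For each] $i=1,\dots,N$ do
\item[step 1:] Run stages $0,\dots,k^*$ of Algorithm~\ref{alg:cover} as in Lemma~\ref{lem:boundary}.
\item[step 2:] If $n_i\ge2$, run stages $0,\dots,k^*$ of Algorithm~\ref{alg:cover} with the sets~\eqref{eq:targets}. If $n_i=1$, compute upper and lower fronts for $\eta_1,\dots,\eta_{k^*}$ in turn, as in Section~\ref{sec:scalar}.
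\item[step 3:] Let $Z_i\subseteq D$ be the set of points at which $f_i$ was evaluated, and define
\[
\bar f_i(x):=\min\Big\{\sum_{z\in Z_i}\mu_zf_i(z)+\Big\lVert x-\sum_{z\in Z_i}\mu_zz\Big\rVert_1\ \Big|\ \mu\ge0,\ \sum_{z\in Z_i}\mu_z=1\Big\}.
\]
\item[Output:] the polyhedral convex costs $\bar f=(\bar f_1,\dots,\bar f_N)$, which define the set $X:=\frac\epsilon2\NE(\bar f,\bbx)$.
\end{description}
\end{alg}

Our main result is the following. Recall the definition~\eqref{eq:Phi} of $\Phi_n$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:convex} hold and let $0<\epsilon\le LR/2$. Algorithm~\ref{alg:main} terminates, and its output satisfies
\[
\NE(f,\bbx)\subseteq X\subseteq\epsilon\NE(f,\bbx).
\]
It evaluates $f_i$ at no more than $c_d\,\Phi_{n_i}\big(\epsilon/(LR)\big)$ points, where $c_d$ depends only on $d$.
\end{theorem}

The proof rests on one more lemma. Let $v_i(x_{-i})$ and $\bar v_i(x_{-i})$ denote the minima of $f_i(\cdot,x_{-i})$ and $\bar f_i(\cdot,x_{-i})$ over $K_i(x_{-i})$.

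\begin{lemma}\label{lem:model}
We have $\bar f_i\ge f_i$ on $\bbx$, and $\bar f_i\le f_i+\epsilon/4$ at every best response of player $i$. Consequently $v_i\le\bar v_i\le v_i+\epsilon/4$.
\end{lemma}
\begin{proof}
The first claim follows from convexity and Lipschitz continuity of $f_i$ on $D$. Note that $\bar f_i$ is $1$-Lipschitz for $\norm{\cdot}_1$. Also $\bar f_i\le f_i+\delta$ at each point that is $\delta$-resolved in step~1 or~2, because $g-f_i$ is convex in both steps.

Let $x$ be a best response. If $x\in\partial\bbx$, then $x$ is not an interior point of $\Pi$. So there is $x'\in\partial\Pi$ with $\norm{x-x'}_1\le\eta$, and step~1 gives
\[
\bar f_i(x)\le\bar f_i(x')+\eta\le f_i(x')+2\eta\le f_i(x)+3\eta.
\]
If $x$ is an interior point of $\bbx$, then $x_i$ is a local and hence global minimizer of $f_i(\cdot,x_{-i})$. Thus $x\in B$, and $x$ is $4\eta$-resolved by Lemma~\ref{lem:vector} or by~\eqref{eq:fronts}. As $4\eta\le\epsilon/4$, this proves the second claim. The last claim follows because every nonempty section contains a minimizer of $f_i(\cdot,x_{-i})$.
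\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x\in\NE(f,\bbx)$, Lemma~\ref{lem:model} gives for every $i$
\begin{equation}\label{eq:slack}
\bar f_i(x)\le v_i(x_{-i})+\epsilon/4\le\bar v_i(x_{-i})+\epsilon/4,
\end{equation}
so $x\in X$. If $x\in X$, then $f_i(x)\le\bar f_i(x)\le\bar v_i(x_{-i})+\epsilon/2\le v_i(x_{-i})+\epsilon$ for every $i$, so $x\in\epsilon\NE(f,\bbx)$.

The initial stages and the initial fronts cost $O(1)$ evaluations. By Lemmas~\ref{lem:boundary},~\ref{lem:vector} and~\ref{lem:scalar}, each tolerance $\eta_k$ with $k\ge1$ costs $O(\Phi_{n_i}(\eta_k))$ evaluations of $f_i$. These bounds grow geometrically in $k$, and $\eta_{k^*}>\epsilon/128$. Their sum is thus $O(\Phi_{n_i}(\epsilon))$.
\end{proof}

The number of evaluations is optimal for each player, even among algorithms with much stronger access to the costs. A \emph{local query} at $x\in\R^d$ returns the germ of $f_i$ at $x$. In particular it returns the value, the subdifferential and all derivatives that exist there.

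\begin{theorem}\label{thm:lower}
Fix $n_1,\dots,n_N$ and a player $i$. There are $c,\epsilon_0>0$, depending only on $d$, such that the following holds for $0<\epsilon\le\epsilon_0$ and the class of convex games with $\bbx=C$ and $L=1$.
\begin{enumerate}
\item[(a)] A possibly randomized algorithm that achieves~\eqref{eq:sandwich} with probability at least $2/3$ on each game in the class makes at least $c\,\Phi_{n_i}(\epsilon)$ local queries to $f_i$ in the worst case.
\item[(b)] In any encoding of sets by binary strings, some game in the class needs at least $c\,\Phi_{n_i}(\epsilon)$ bits to describe a set satisfying~\eqref{eq:sandwich}.
\end{enumerate}
\end{theorem}

The proof is by explicit examples and is given in Section~\ref{sec:hard}. Before that, we determine when the output can be written in terms of polytopes. Call a polytope $\Pi^+\supseteq\bbx$ \emph{$\tau$-tight} if, for all $i$ and all $x\in\bbx$, every $t$ with $(t,x_{-i})\in\Pi^+$ is within $\tau$ of $K_i(x_{-i})$ in the norm $\norm{\cdot}_1$. If $\bbx$ is a polytope, one can take $\Pi^+=\bbx$. If $\bbx$ is a product of strategy sets, one can take a product of outer $\tau$-approximations of the factors.

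\begin{theorem}\label{thm:poly}
In the setting of Theorem~\ref{thm:main}, let $\Pi^+$ be $\epsilon/(4L)$-tight. Then $\frac\epsilon2\NE(\bar f,\Pi^+)$ is a finite union of polytopes, which can be computed without further evaluations, and
\[
X':=\bbx\cap\tfrac\epsilon2\NE(\bar f,\Pi^+)
\]
satisfies~\eqref{eq:sandwich}. Moreover, the following are equivalent for a nonempty compact convex set $\bbx$.
\begin{enumerate}
\item[(a)] Every map $K_i$ is continuous in the Hausdorff metric.
\item[(b)] For each $\tau>0$, every sufficiently close outer polytope of $\bbx$ is $\tau$-tight.
\item[(c)] For all convex costs and all $\epsilon>0$, some closed set satisfies~\eqref{eq:sandwich}.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $v_i^+(y):=\min\{\bar f_i(t,y)\mid(t,y)\in\Pi^+\}$. Its epigraph is the projection of a polyhedron, so on its domain $v_i^+$ is the maximum of finitely many computable affine functions $\ell_{ij}$. Hence
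\[
\tfrac\epsilon2\NE(\bar f,\Pi^+)=\bigcap_i\bigcup_j\{x\in\Pi^+\mid\bar f_i(x)\le\ell_{ij}(x_{-i})+\epsilon/2\}
\]
is a finite union of polytopes. For $x\in\bbx$, tightness and the Lipschitz continuity of $\bar f_i$ give $v_i^+(x_{-i})\le\bar v_i(x_{-i})\le v_i^+(x_{-i})+\epsilon/4$. Together with~\eqref{eq:slack}, this shows $\NE(f,\bbx)\subseteq X'\subseteq X$. The first assertion follows, and so does the implication (b)$\Rightarrow$(c).

Assume (a). The maps $K_i$ have compact domains, so they have a common modulus of continuity $\omega$, with all distances measured in $\norm{\cdot}_1$. Let $\Pi^+\supseteq\bbx$ lie within $\delta$ of $\bbx$, and let $x\in\bbx$ and $(t,x_{-i})\in\Pi^+$. There is $x'\in\bbx$ within $\delta$ of $(t,x_{-i})$, and $x'_i$ is within $\omega(\delta)$ of $K_i(x_{-i})$. So $\Pi^+$ is $(\delta+\omega(\delta))$-tight, which proves (b).

Finally, suppose that some $K_i$ is discontinuous. Its graph is compact, so it is lower semicontinuity that fails. Thus there are $y^k\to y$, $t^0\in K_i(y)$ and $\delta>0$ with $\dist(t^0,K_i(y^k))\ge\delta$ for all $k$. Let $f_i(x):=\norm{x_i-t^0}$, and let all other costs vanish. If $t^k$ is the point of $K_i(y^k)$ nearest to $t^0$, then $(t^k,y^k)$ is an equilibrium. At any accumulation point of this sequence, player $i$ gains at least $\delta$ by moving to $t^0$. So no closed set satisfies~\eqref{eq:sandwich} for $\epsilon<\delta$, and (c) fails.
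\end{proof}

\begin{remark}
Apart from evaluating the costs and the distance to $\Pi$, the algorithm performs finitely many operations on polyhedra. We make no claim that the number of these operations, or the dependence of $c_d$ on $d$, is optimal. The costs may be evaluated at infeasible points, which is why $L$ refers to the cube $4RC$.
\end{remark}

\begin{remark}
The players are treated separately. Theorem~\ref{thm:main} therefore holds, with the same proof, for generalized games in which each player has an individual nonempty compact convex constraint set in $RC$. One chooses a separate polytope $\Pi$ for each player.
\end{remark}

\section{Examples}
Section~\ref{sec:ill} illustrates the role of the constraint set. Section~\ref{sec:hard} constructs the games that prove Theorem~\ref{thm:lower}.

\subsection{Illustrative examples}\label{sec:ill}

\begin{example}\label{ex:triangle}
The algorithm of~\cite{FHR}, in the arXiv version of October 2023, enlarges inner approximations of sets of $\varepsilon_1$-best responses by a $\norm{\cdot}_1$-ball of radius $\varepsilon_2$, and intersects the result with $\bbx$. Theorem~4.9 there states~\eqref{eq:sandwich} with $\epsilon=\varepsilon_1+2L\varepsilon_2$. Consider
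\[
\bbx=\conv\{(0,0),(1,0),(1,\varepsilon_2)\},\qquad f_1(x)=x_1,\qquad f_2(x)=0,\qquad L=1.
\]
The costs are linear and the algorithm uses all vertices of $\bbx$, so its upper images are exact. The sets to be approximated are then $\bbx$ for player~2, and the segment from $(0,0)$ to $(1,\varepsilon_2)$ for player~1. Any inner $\varepsilon_2$-approximation of this segment contains a point $(s,s\varepsilon_2)$ with $s\ge1-\varepsilon_2$. The output thus contains $(s,0)$, where player~1 gains $s$ by moving to $(0,0)$. For $\varepsilon_1=\varepsilon_2=0.01$ this gain is at least $0.99$, while the stated bound is $0.03$.

The reason is that the proof of~\cite[Lemma~4.11]{FHR} compares with a point $(x_i,x^*_{-i})$ that need not be feasible under shared constraints. Algorithm~\ref{alg:main} measures its tolerance in the costs, and is not affected by the shape of $\bbx$.
\end{example}

\begin{example}
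Convexity of $\bbx$ gives $K_i((1-\theta)y+\theta y')\supseteq(1-\theta)K_i(y)+\theta K_i(y')$. So $K_i$ is continuous in the interior of its domain, and on all of its domain if that is an interval. Having a compact graph, it is also continuous wherever it is a singleton. Hence Theorem~\ref{thm:poly}(a) holds for every $\bbx$ when $d=2$, and for every strictly convex body, such as a shared ellipsoidal constraint.

The condition can fail for $d=3$. Let $n_1=1$ and $n_2=2$, let $y^0$ be a point of the unit circle, and let $\bbx$ be the convex hull of $\{(1,y)\mid\norm y\le1\}$ and $(0,y^0)$. Then $K_1(y^0)=[0,1]$, while $K_1(y)=\{1\}$ at all other points of the circle. For $f_1(x)=x_1$, $f_2=0$ and $\epsilon<1$, no closed set satisfies~\eqref{eq:sandwich}. Theorem~\ref{thm:main} still applies.
\end{example}

\subsection{Games that require many evaluations}\label{sec:hard}
The first family below adapts the classical construction with disjoint caps of a ball~\cite{Dudley,Bronshtein}. The second uses logarithmically many scales in the strategy of a scalar player.

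\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All costs other than $f_i$ will be zero. It suffices to construct games with Lipschitz constant $O(1)$ on $D$, since rescaling the costs changes $\epsilon$, and hence $\Phi_{n_i}(\epsilon)$, by a constant factor. Write $x=(t,y)=(x_i,x_{-i})$.

We will choose differentiable convex functions $\varphi_1,\varphi_2$, where $\varphi_1$ depends only on $y$, and points $x^1,\dots,x^J\in C$ at which $\varphi_1=\varphi_2$. Put $\varphi:=\max\{\varphi_1,\varphi_2\}$ and $\psi:=(\varphi_1+\varphi_2)/2\le\varphi$, and let
\[
\ell_k(x):=\psi(x^k)+\nabla\psi(x^k)^\top(x-x^k)+2\epsilon,\qquad U_k:=\{x\in\R^d\mid\ell_k(x)\ge\psi(x)\}.
\]
The set $U_k$ is closed and convex, and it contains $x^k$. We will arrange that $J\gtrsim\Phi_{n_i}(\epsilon)$ and that
\begin{itemize}
\item[(i)] the sets $U_k$ are pairwise disjoint;
\item[(ii)] for each $k$ there is $\tilde x^k\in C\setminus\bigcup_lU_l$ with the same $y$ as $x^k$ and with $\varphi(\tilde x^k)=\varphi(x^k)$.
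\end{itemize}

For $S\subseteq\{1,\dots,J\}$ give player $i$ the cost $f^S:=\max\{\varphi,\max_{k\in S}\ell_k\}$. If $k\notin S$, then $f^S(x^k)=\varphi_1(x^k)$ by (i). Since $f^S\ge\varphi_1$, the point $x^k$ is an equilibrium. If $k\in S$, then moving from $x^k$ to $\tilde x^k$ gains $2\epsilon$. So a set satisfying~\eqref{eq:sandwich} contains $x^k$ exactly when $k\notin S$. The $2^J$ games thus need distinct outputs, which proves (b).

For (a), consider an algorithm making at most $q$ queries, and run it on $f^\emptyset$. By (i), some $U_k$ is queried with probability at most $q/J$. Hence, with probability at least $2/3-q/J$, the algorithm avoids $U_k$ and returns a set containing $x^k$. Outside $U_k$ the germs of $f^\emptyset$ and $f^{\{k\}}$ agree. So the algorithm fails on $f^{\{k\}}$ with at least this probability, and $q\ge J/3$ follows.

It remains to choose the functions and the points.

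\emph{The case $n_i\ge2$.} Take $\varphi_1=0$ and $\varphi_2(x)=\norm x^2-1/4$. Then $U_k$ is the ball of radius $2\sqrt\epsilon$ around $x^k$. On the cap $\{\norm x=1/2,\ t_1\ge1/4\}$ choose $J\gtrsim\epsilon^{-(d-1)/2}$ points at mutual distance at least $5\sqrt\epsilon$. Then (i) holds. For small $\epsilon$, setting the coordinate $t_1$ of $x^k$ to zero gives a point as in (ii).

\emph{The case $n_i=1$.} Put $\Lambda:=\log(1/\epsilon)$ and $\rho:=\sqrt{24\epsilon\Lambda}$. Let $\beta(t):=-\log t$ for $t\ge\epsilon$, continued by its tangent for $t<\epsilon$. Take
\[
\varphi_1(t,y)=\norm y^2,\qquad\varphi_2(t,y)=\norm y^2+\rho^2\sin(y_1/\rho)+24\epsilon\,\beta(t).
\]
Both functions are convex, and their gradients on $D$ are $O(1)$ because $|\beta'|\le1/\epsilon$.

Let $t$ range over the numbers $4^{-j}\ge2\epsilon$ with $j\ge1$. There are $\gtrsim\Lambda$ of them. For each such $t$, the equation $\varphi_1=\varphi_2$ reads $\sin(y_1/\rho)=(\log t)/\Lambda\in(-1,0)$. It has $\gtrsim1/\rho$ solutions $y_1\in[-1,1]$ forming a progression with step $2\pi\rho\ge5\sqrt\epsilon$. Let the other $d-2$ coordinates of $y$ range over a grid of mesh $5\sqrt\epsilon$ in $[-1,1]$. This gives points $x^k=(t^k,y^k)$, and their number is
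\[
J\gtrsim\Lambda\cdot(\epsilon\Lambda)^{-1/2}\cdot\epsilon^{-(d-2)/2}=\Phi_1(\epsilon).
\]
The function $\psi$ is the sum of $12\epsilon\beta(t)$ and a function of $y$ whose Hessian is at least the identity. So every $(t,y)\in U_k$ satisfies
\[
\tfrac12\norm{y-y^k}^2+12\epsilon\big[\beta(t)-\beta(t^k)-\beta'(t^k)(t-t^k)\big]\le2\epsilon.
\]
The bracket is nonnegative, convex in $t$, and zero at $t^k$. At $t=t^k/2$ and $t=2t^k$ it equals $\log2-\frac12$ and $1-\log2$, respectively, and both values exceed $1/6$. Hence
\[
U_k\subseteq(t^k/2,\,2t^k)\times\{y\mid\norm{y-y^k}\le2\sqrt\epsilon\},
\]
which implies (i). Finally, $\tilde x^k:=(1,y^k)$ lies in none of these sets. Since $\beta$ is decreasing, $\varphi_2(\tilde x^k)\le\varphi_1(\tilde x^k)$, so $\varphi(\tilde x^k)=\norm{y^k}^2=\varphi(x^k)$. This is (ii).
\end{proof}

\end{document}
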